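# Global Price Optimization without Convexity in the Marginal Distribution Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Cheng, Natarajan and Teo showed that multi-product pricing under the Marginal Distribution Model is convex and solvable in polynomial time under three hypotheses: a common price sensitivity, a concavity condition on every product, and a convexity condition on the outside option. We show that the first and third can be removed, and that a fixed number of products may violate the second. The running time remains polynomial in the number of bits of accuracy, provided the marginals have bounded second moments and their quantile functions have efficiently computable piecewise polynomial approximations. Normal, logistic, exponential, extreme value and Laplace marginals qualify.

We then remove all three hypotheses and allow a hierarchy of nests of any depth. A dynamic program attains a $1-\varepsilon$ fraction of the best profit over market shares that are zero or at least $\delta$, in a number of operations polynomial in the number of products, $1/\varepsilon$ and $\log(1/\delta)$. A tail bound makes smaller shares negligible. For continuous marginals without nests, a similar scheme handles bounded price menus with prices at or above cost. Lower bounds show that high accuracy is NP-hard without the concavity condition, that evaluations of the marginals alone cannot give it efficiently, and that overlapping nests exclude an approximation scheme unless P = NP.

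## 1 Introduction

A seller who learns demand from data needs a choice model that is flexible enough to fit and structured enough to optimize. The Marginal Distribution Model (MDM) is attractive on both counts. It is specified by one distribution $F_j$ for each product and one, $F_0$, for the outside option, and it expresses prices in closed form in terms of market shares. The main pricing result for this model is Theorem 2 of Yan et al. [20]. It states that the pricing problem is convex in the shares, and solvable in polynomial time, when all products have the same price sensitivity and:

**C1.** $tF_j^{-1}(1-t)$ is concave for each product $j$.

**C2.** $tF_0^{-1}(t)$ is convex.

These hypotheses limit what can be fitted. A population with two distinct groups of valuations can violate C1 or C2, and products need not be equally price sensitive. Unequal sensitivities alone destroy convexity.

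**Example 1.** Take two products with zero cost and price sensitivities $1$ and $1/9$. Let $F_0,F_1,F_2$ be uniform on $[0,1]$, $[3/4,1]$ and $[1/6,5/12]$, so that C1 and C2 hold. The profit at shares $(x_1,x_2)$ is
$$x_1+\tfrac{15}{4}x_2-\tfrac54x_1^2-10x_1x_2-\tfrac{45}{4}x_2^2 .$$
The point $(2/5,0)$ is a strict local maximum with profit $1/5$, whereas $(0,1/6)$ earns $5/16$. A local method can lose 36% of the profit.

In this paper we show that tractability extends well beyond convexity.

- **High accuracy (Theorem 1).** For marginals with bounded second moments and computable piecewise polynomial approximations, an additive error $\zeta$ is attained in time polynomial in the input length and $\log(1/\zeta)$. Sensitivities may differ, C2 is not needed, and a fixed number of products may violate C1.
- **Arbitrary marginals and nests (Theorem 2).** With no shape condition, and for a hierarchy of nests of any depth, a $1-\varepsilon$ fraction of the optimum over shares in $\{0\}\cup[\delta,1]$ is attained in a number of operations polynomial in the number of products, $1/\varepsilon$ and $\log(1/\delta)$. For MDM with histogram marginals, this gives a fully polynomial-time approximation scheme (FPTAS) for the unrestricted problem.
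- **Side constraints (Theorem 3).** For MDM with continuous marginals, bounded prices at or above cost and a known positive lower bound on the optimum, an approximation scheme handles price intervals and price lists, with compatibility rules that form a forest.

Theorem 4 gives lower bounds that explain the main restrictions in Theorems 1 and 2.

Section 2 reviews related work. Section 3 presents the model and the first two algorithms, Section 4 treats side constraints and lower bounds, and Section 5 concludes. Proofs are in Appendix A, and Appendix B verifies the assumptions for standard models.

## 2 Literature Review

### 2.1 Pricing with Choice Models

Song and Xue [17] and Dong et al. [4] showed that the multinomial logit profit is concave in market shares. Li and Huh [12] extended this to nested logit with a common sensitivity within each nest. Gallego and Wang [7] treated product-specific sensitivities under parameter restrictions. For deeper trees, Li et al. [11] compute stationary points, and Huh and Li [10] give conditions for efficient solution.

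Price constraints in the two-level nested logit model are studied by Rayfield et al. [16], Davis et al. [3] and Pham and Mai [15]. For finite mixtures of logit, van de Geer and den Boer [19] give an approximation algorithm that is exponential in the number of segments, and Zhu et al. [23] prove NP-hardness on price grids. All of these papers use logit or attraction demand.

MDM was introduced by Natarajan et al. [14] and developed by Mishra et al. [13]. It is closely related to the perturbed utility model of Fudenberg et al. [6]. The closest results to ours are those of Yan et al. [20], whose journal version [21] adds identification results and optimizes prices by linear or mixed integer programming. Sun et al. [18] prove NP-hardness and give approximation algorithms for assortment planning under MDM, where prices are fixed. Regularizers that are sums over nests appear in Fosgerau et al. [5].

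### 2.2 Approximation Methods

Several of our tools are standard. Rounding profits in a dynamic program goes back to knapsack algorithms such as that of Ibarra and Kim [9]. Fixing an aggregate quantity to decouple the products is common in logit pricing [16, 19]. Covering an algebraic function by logarithmically many analytic pieces is an idea of Yomdin [22]. The bound in Theorem 4(iii) adapts the familiar equal-revenue construction.

To our knowledge, the pricing guarantees below are new. They rest on two observations. Under C1, the nonconvex problem is a max-min problem in two scalar variables. Without C1, shares and profits can be rounded safely as long as utility levels are kept exact.

## 3 Multi-Product Pricing with MDM

### 3.1 Pricing Model

Let $\mathcal N=\{1,\dots,N\}$ be the products, with costs $w_j\ge0$. Write $x(S)=\sum_{j\in S}x_j$ and $X=\{x\ge0:x(\mathcal N)\le1\}$. The price disutility $\varphi_j$ is an increasing bijection of $\mathbb R$. In the linear case, $\varphi_j(p)=\alpha_jp$ with $\alpha_j>0$, and we put $\underline\alpha=\min_j\alpha_j$.

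A family of *nests* contains $\mathcal N$ and all singletons. It is a *hierarchy* if any two nests are disjoint or one contains the other. Each nest $S$ has a nondecreasing, left-continuous function $g_S:(0,1]\to\mathbb R\cup\{+\infty\}$ that is finite and integrable on $(0,1)$. The representative consumer solves
$$\max_{x\in X}\ -\sum_j\varphi_j(p_j)x_j-\sum_S\int_0^{x(S)}g_S(t)\,dt. \tag{1}$$
The seller may withdraw a product, which forces $x_j=0$. For $x_j>0$, define $p_j(x)\in[-\infty,\infty)$ by
$$\varphi_j(p_j(x))=-\sum_{S\ni j}g_S(x(S)). \tag{2}$$

**Proposition 1.** *(i) If $x$ solves (1) at prices $p$ and $x_j>0$, then $p_j\le p_j(x)$.*

*(ii) Let $x\in X$ have finite prices $p_j(x)$ on its support. Then $x$ solves (1) when these prices are charged and the other products are withdrawn. It is the only solution if every $g_{\{j\}}$ is strictly increasing.*

*(iii) If $0\le x'\le x$ and $x'_j>0$, then $p_j(x')\ge p_j(x)$.*

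With any ties resolved in the seller's favor, the pricing problem is therefore
$$\Pi^*=\sup_{x\in X}\Pi(x),\qquad \Pi(x)=\sum_{j:x_j>0}x_j\,(p_j(x)-w_j). \tag{3}$$
As in [20], we compute shares and read off the prices from (2).

For MDM, let $\tilde v_j$ have distribution $F_j$ and a finite mean. Define the quantile functions
$$q_j(t)=\sup\{v:\mathbb P(\tilde v_j\ge v)\ge t\},\qquad Q(t)=\inf\{v:F_0(v)\ge t\}.$$
MDM is the linear case whose only nests are the singletons and $\mathcal N$, with $g_{\{j\}}=-q_j$ and $g_{\mathcal N}=Q$. (For $N=1$ the two functions are added.) Then
$$p_j(x)=\frac{q_j(x_j)-Q(x(\mathcal N))}{\alpha_j}. \tag{4}$$
When the $\alpha_j$ are equal, (3) is problem (16) of [20]. Condition C1 says that $R_j(t)=tq_j(t)$ is concave, and C2 says that $tQ(t)$ is convex.

### 3.2 Pricing to High Accuracy

The input consists of rational $\alpha_j$ and $w_j$, and a description of the marginals with the following properties. Polynomials are encoded densely.

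**Assumption (\*)**

1. A rational $B\ge1$ is given with $\mathbb E[\tilde v_j^2]\le B^2$ for $j=0,\dots,N$.
2. Given $n$, one can compute continuous piecewise polynomials, with rational coefficients and breakpoints, that are within $2^{-n}$ of $q_1,\dots,q_N,Q$ on $[2^{-n},1-2^{-n}]$. The time taken is polynomial in $n$ and the input length.

**Theorem 1.** *Fix an integer $k\ge0$. Consider MDM under Assumption (\*), with arbitrary sensitivities $\alpha_j>0$, and suppose that C1 holds for all products outside a given set of size at most $k$. For any $\zeta\in(0,1)$, a rational $x\in X$ with $\Pi(x)\ge\Pi^*-\zeta$ can be computed in time polynomial in the input length and $\log(1/\zeta)$.*

The next result shows that Assumption (\*) covers the distributions named in [20], as well as estimates of the form used there.

**Proposition 2.** *Assumption (\*) holds if each marginal is of one of the following kinds, with rational data:*

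- *normal, logistic, exponential, extreme value or Laplace, with any location and scale;*
- *a histogram with adjacent bins of positive mass;*
- *a distribution for which $tq_j(t)$, or $tQ(t)$ in the case of the outside option, is continuous and piecewise linear on $[0,1]$ and vanishes at $0$.*

The five named families satisfy C1 by Corollary 1 of [20]. For them, Theorem 1 removes the common-sensitivity hypothesis while keeping the logarithmic dependence on accuracy.

### 3.3 Pricing with Arbitrary Marginals and Nests

We now allow any hierarchy and any functions $g_S$ and $\varphi_j$. By adding nests with $g_S=0$, we make the hierarchy a binary tree whose leaves are the products. Let $h\le N$ be its number of levels. For MDM we can take $h=1+\lceil\log_2N\rceil$. Let $\Pi^*_\delta$ be the supremum in (3) over those $x$ whose coordinates lie in $\{0\}\cup[\delta,1]$.

**Theorem 2.** *For any hierarchy and any $\varepsilon,\delta\in(0,1)$, the procedure below returns $x\in X$ with $\Pi(x)\ge(1-\varepsilon)\Pi^*_\delta$. It uses $O(Nh\varepsilon^{-1}\log(2/\delta))$ evaluations of the functions $g_S$, and*
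$$O\big(Nh^4\varepsilon^{-4}\log^2(2/\delta)\log^2(2N/\varepsilon)\big)$$
*arithmetic operations, comparisons and evaluations of $\varphi_j$ and $\varphi_j^{-1}$.*

For MDM the count is nearly linear in $N$. The procedure gives each nest a share allowance $z$ and a profit target $r$. It then records the largest loss of utility, imposed from outside the nest, under which the target can still be met.

**Step 1.** Put $\gamma=1+\varepsilon/(4h)$ and $\mathcal Z=\{\gamma^i:i\in\mathbb Z\}\cap[\delta/2,1]$. Compute $\rho=\max_{j,\,z\in\mathcal Z}\Pi(ze_j)$, where $e_j$ is a unit vector. If $\rho\le0$, return $0$. Otherwise put $\mathcal R=\{\rho\gamma^i:i\in\mathbb Z\}\cap[\varepsilon\rho/(4N),2N\rho]$.

**Step 2.** A *label* is $(0,0)$ or a pair in $\mathcal Z\times\mathcal R$. Set $\Lambda_S(0,0)=+\infty$. For the other labels, compute
$$\Lambda_{\{j\}}(z,r)=-g_{\{j\}}(z)-\varphi_j(w_j+r/z)$$
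at the leaves. At a nest $S$ with children $S_1,S_2$, compute
$$\Lambda_S(z,r)=-g_S(z)+\max_{z_1+z_2\le z,\ r_1+r_2\ge r}\ \min\{\Lambda_{S_1}(z_1,r_1),\Lambda_{S_2}(z_2,r_2)\}, \tag{5}$$
where the maximum is over pairs of labels and $\max\emptyset=-\infty$.

**Step 3.** Find a label with $\Lambda_{\mathcal N}(z,r)\ge0$ and the largest $r$. Trace back its leaf labels $(z_j,r_j)$ and set $x_j=z_j$. Return the better of this vector and the single-product vector attaining $\rho$.

A tail bound removes the restriction on small shares.

**Corollary 1.** *In the linear case, suppose that $g_S(t)\ge-B/\sqrt t$ for all $S$ and $t$. For any $\zeta>0$, the choice $\delta=\min\{1/2,(\zeta\underline\alpha/(N^2B))^2\}$ gives $\Pi(x)\ge(1-\varepsilon)\Pi^*-\zeta$. Such a $B$ exists for MDM with finite second moments. For MDM with rational histogram marginals, (3) has an FPTAS.*

Appendix B shows that the first statement also covers nested logit of any depth with product-specific sensitivities.

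## 4 Side Constraints and Limits of Tractability

### 4.1 Optimizing Prices with Side Constraints

Yan et al. [20] handle price constraints by mixed integer programming. We consider the following class. Each product has a finite list of *options*. An option is either withdrawal or an interval $[l,u]\subseteq[w_j,w_j+H]$, where $l=u$ is allowed. A forest on the products specifies, for each edge, which pairs of options may be used together. The seller selects compatible options and a price in each selected interval.

This class includes price bounds and price increments. On finite price lists, it also includes price ladders and fixed upcharges, provided that the linked pairs form a forest.

**Theorem 3.** *Consider MDM with continuous $F_0,\dots,F_N$, arbitrary $\alpha_j>0$ and the constraints above. Suppose that a lower bound $\Pi_0>0$ on the constrained optimum is given. For $\varepsilon\in(0,1)$, admissible prices earning at least $1-\varepsilon$ times that optimum can be computed. The number of operations, including evaluations of distribution and quantile functions, is polynomial in $N$, the number of options, $1/\varepsilon$ and $\log(2H/\Pi_0)$.*

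### 4.2 Lower Bounds

Call an algorithm *black-box* if it is deterministic and learns the marginals only by evaluating their quantile functions.

**Theorem 4.** *The following statements hold with zero costs.*

*(i) Unless P = NP, the conclusion of Theorem 1 fails when any number of products may violate C1. This is so even if all $\alpha_j=1$, $F_0$ is uniform and each product marginal is a histogram with two bins.*

*(ii) For MDM with two products, C1, C2 and $(\alpha_1,\alpha_2)=(1,1/4)$, a black-box algorithm needs $\Omega(\varepsilon^{-1/2})$ evaluations to guarantee $(1-\varepsilon)\Pi^*$.*

*(iii) For MDM with one product satisfying C1, and $\varepsilon,\delta\le1/4$, a black-box algorithm needs $\Omega(\varepsilon^{-1}\log(1/\delta))$ evaluations to guarantee $(1-\varepsilon)\Pi^*_\delta$.*

*(iv) If nests of size two may overlap, there is a constant $\varepsilon_0>0$ for which attaining $(1-\varepsilon_0)\Pi^*$ is NP-hard. This is so even with $\varphi_j(p)=p$ and bounded, explicitly given $g_S$.*

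Part (i) shows that C1 is the hypothesis of [20] that matters for high accuracy. Parts (ii) and (iii) show that the second part of Assumption (\*) cannot be replaced by the ability to evaluate the marginals. Part (iii) also shows that, for one product, the number of evaluations in Theorem 2 is optimal up to a constant. Part (iv) shows that Theorem 2 does not extend to general families of nests.

## 5 Conclusion

Convexity is not needed for efficient pricing under MDM. Under Assumption (\*), condition C1 alone gives high accuracy in polynomial time. Without C1, high accuracy is NP-hard, but an approximation scheme remains available and extends to hierarchies of nests. Marginals can thus be estimated without convexity constraints and still be optimized with a guarantee. We have not treated price constraints within nested models, or mixtures of several representative consumers.

## References

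[1] Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237.

[2] Basu S, Pollack R, Roy M-F (2006) *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

[3] Davis JM, Topaloglu H, Williamson DP (2017) Pricing problems under the nested logit model with a quality consistency constraint. *INFORMS Journal on Computing* 29.

[4] Dong L, Kouvelis P, Tian Z (2009) Dynamic pricing and inventory control of substitute products. *Manufacturing & Service Operations Management* 11.

[5] Fosgerau M, Monardo J, de Palma A (2024) The inverse product differentiation logit model. *American Economic Journal: Microeconomics* 16.

[6] Fudenberg D, Iijima R, Strzalecki T (2015) Stochastic choice and revealed perturbed utility. *Econometrica* 83.

[7] Gallego G, Wang R (2014) Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. *Operations Research* 62.

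[8] Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

[9] Ibarra OH, Kim CE (1975) Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22.

[10] Huh WT, Li H (2015) Pricing under the nested attraction model with a multistage choice structure. *Operations Research* 63.

[11] Li G, Rusmevichientong P, Topaloglu H (2015) The d-level nested logit model: Assortment and price optimization problems. *Operations Research* 63.

[12] Li H, Huh WT (2011) Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* 13.

[13] Mishra VK, Natarajan K, Padmanabhan D, Teo C-P, Li X (2014) On theoretical and empirical aspects of marginal distribution choice models. *Management Science* 60.

[14] Natarajan K, Song M, Teo C-P (2009) Persistency model and its applications in choice modeling. *Management Science* 55.

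[15] Pham HG, Mai T (2026) Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023.

[16] Rayfield WZ, Rusmevichientong P, Topaloglu H (2015) Approximation methods for pricing problems under the nested logit model with price bounds. *INFORMS Journal on Computing* 27.

[17] Song J-S, Xue Z (2007) Demand management and inventory control for substitutable products. Working paper.

[18] Sun Z, Ahipasaoglu SD, Li X (2020) A unified analysis for assortment planning with marginal distributions. Optimization Online.

[19] van de Geer R, den Boer AV (2022) Price optimization under the finite-mixture logit model. *Management Science* 68.

[20] Yan Z, Cheng C, Natarajan K, Teo C-P (2018) "Marginal estimation + price optimization" for multi-product pricing problems. Working paper.

[21] Yan Z, Natarajan K, Teo C-P, Cheng C (2022) A representative consumer model in data-driven multiproduct pricing optimization. *Management Science* 68.

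[22] Yomdin Y (2008) Analytic reparametrization of semi-algebraic sets. *Journal of Complexity* 24.

[23] Zhu H, He T, Tawarmalani M (2026) Optimal pricing under logit-based choice model. arXiv:2611.37009.

## Appendix A

We use two standard algorithmic facts.

**Fact 1 [2].** For rational polynomials in a fixed number of variables, a cylindrical algebraic decomposition can be computed in polynomial time. It has a sample point in every cell, and these points are rational in the full-dimensional cells. Hence realizable sign vectors can be listed, and quantifiers eliminated, in polynomial time. Resultants, squarefree parts and approximations of the roots of univariate polynomials can also be computed in polynomial time.

**Fact 2 [8, Chapter 4].** Suppose that a concave $M$-Lipschitz function on a rational simplex can be evaluated to any precision in polynomial time. Then it can be maximized within $\zeta$ in time polynomial in the input length, $\log M$ and $\log(1/\zeta)$.

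### Proposition 1

**Proof.** For (i), the direction $-e_j$ is feasible at $x$. By left-continuity, the derivative of the objective of (1) in this direction is $\varphi_j(p_j)-\varphi_j(p_j(x))$, and it must be nonpositive.

For (ii), let $y\in X$ be supported within the support of $x$. By convexity,
$$\sum_S\int_{x(S)}^{y(S)}g_S(t)\,dt\ \ge\sum_{S:x(S)>0}g_S(x(S))\,(y(S)-x(S))=-\sum_{j:x_j>0}\varphi_j(p_j(x))(y_j-x_j).$$
Thus $y$ is no better than $x$. If each $g_{\{j\}}$ is strictly increasing, the objective is strictly concave. Part (iii) follows from (2) and monotonicity. ∎

### Two approximation lemmas

**Lemma 1.** *Let $a,b$ and $\eta\in(0,1)$ be rational, with $b-a>2\eta$. Let $f$ be real on the real axis and holomorphic near the closed disc with diameter $[a+\eta/4,b-\eta/4]$, with $|f|\le W$ on that disc and $W\ge1$. Suppose that $f$ can be evaluated on $[a+\eta,b-\eta]$ to any precision in polynomial time. Then a continuous rational piecewise polynomial within $\eta$ of $f$ on $[a+\eta,b-\eta]$ can be computed in time polynomial in the input length and $\log(W/\eta)$.*

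**Proof.** Cover the left half of $[a+\eta,b-\eta]$ by the intervals $[a+d,a+3d/2]$ with $d=\eta(3/2)^i$, cutting the last one at the midpoint. Cover the right half symmetrically. The number of intervals is logarithmic in $(b-a)/\eta$.

Each interval has half-length $r\le d/4$, so the concentric disc of radius $4r$ lies in the given disc. Interpolate $f$ at $m+1$ equally spaced points of the interval, including its ends. Hermite's remainder formula bounds the error by $\frac43W(2/3)^{m+1}$.

The $i$th Lagrange basis polynomial has modulus at most $\binom mi$ on the interval. Hence errors of size $e$ in the interpolated values add at most $2^me$. Take $m=O(\log(2W/\eta))$ and $e=2^{-m-1}\eta$. Using the same rational value at each shared endpoint gives continuity. ∎

The argument is unchanged if the intervals are cut at further rational points.

**Lemma 2.** *Let $R$ be a continuous rational piecewise polynomial on a closed interval $I\subseteq[0,1]$, and let $R^*(c)=\max_{t\in I}(R(t)-ct)$. Given rational $C>0$ and $\eta\in(0,1)$, a continuous rational piecewise polynomial within $2\eta$ of $R^*$ on $[-C,C]$ can be computed in polynomial time.*

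**Proof.** The function $R^*$ is 1-Lipschitz. By Fact 1, it can be evaluated to any precision in polynomial time. The maximum is attained either at a breakpoint $t_i$, counting the ends of $I$, or at a stationary point within a polynomial piece $\psi$ of degree at least two. Thus $y=R^*(c)$ is a root of
$$P(c,y)=\prod_i\big(y-R(t_i)+ct_i\big)\prod_\psi\operatorname{Res}_t\big(\psi'(t)-c,\ y-\psi(t)+ct\big).$$
Each resultant is a nonzero constant times $\prod_{t:\psi'(t)=c}(y-\psi(t)+ct)$, with roots counted by multiplicity. So the leading coefficient of $P$ in $y$ is a nonzero constant, and the same is true of its squarefree part. Replace $P$ by that part, made monic in $y$. Its discriminant $\Delta(c)$ is a nonzero polynomial of polynomial size.

Approximate the real part of each complex zero of $\Delta$ within $\eta/8$. Mark $\pm C$ and those approximations that lie between them.

Let $a<b$ be consecutive marks with $b-a>2\eta$. The disc with diameter $[a+\eta/4,b-\eta/4]$ contains no zero of $\Delta$. Near this disc, the roots of $P(c,\cdot)$ are therefore distinct holomorphic functions. Cauchy's bound on the roots of a monic polynomial bounds them on the disc by a number $W$ of polynomial bit length. By continuity, $R^*$ coincides with one of them along the diameter. Apply Lemma 1.

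The remaining parts of $[-C,C]$ split at the marks into intervals of length at most $2\eta$. On these, linear interpolation of values accurate to $\eta$ has error at most $2\eta$. We again reuse the values at shared endpoints. ∎

### Theorem 1

**Proof.** Markov's inequality gives
$$q_j(t)\le B/\sqrt t,\qquad Q(t)\ge-B/\sqrt t,\qquad |q_j(t)|,\,|Q(t)|\le B/\sqrt{\min\{t,1-t\}}. \tag{6}$$
Hence product $j$ earns at most $2B\sqrt{x_j}/\underline\alpha$, and $0\le\Pi^*\le2NB/\underline\alpha$.

*Step 1: truncation.* Let $\delta\le1/2$ and $\tau=\delta^2/(N+1)$. Put
$$X_\tau=\{x:x_j\ge\tau\text{ for all }j,\ x(\mathcal N)\le1-\tau\}.$$
Take a vector within $\zeta/8$ of the supremum. Set to zero every coordinate that is below $\delta$ or has a negative margin, and call the result $x$. By Proposition 1(iii), this loses at most $2NB\sqrt\delta/\underline\alpha$.

Put $x_j'=(1-\delta)x_j$ if $x_j>0$, and $x_j'=\tau$ otherwise. If $x\ne0$, then
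$$x'(\mathcal N)\le x(\mathcal N)-\delta^2+N\tau=x(\mathcal N)-\tau.$$
Whether or not $x=0$, we have $x'\in X_\tau$. By (4), the margins on the support of $x$ do not fall, so these products earn at least $(1-\delta)\Pi(x)$. By (6), each other product earns at least $-2B\sqrt\tau/\underline\alpha-w_j\tau$. We can thus choose a rational $\delta$ of polynomial bit length such that $\max_{X_\tau}\Pi\ge\Pi^*-\zeta/4$.

*Step 2: duality.* Let $K$ be the given exceptional set and $G=\mathcal N\setminus K$. Assume for now that $G\ne\emptyset$. With $s=x(\mathcal N)$, we have $\Pi(x)=\sum_jf_j(x_j,s)$, where
$$f_j(t,s)=\frac{R_j(t)-tQ(s)}{\alpha_j}-w_jt.$$
Let $I=[\tau,1-\tau]$. For $j\in G$, the function $R_j$ is concave, and (6) bounds it on $[\tau/2,1-\tau/2]$. So $f_j(\cdot,s)$ is concave and $M$-Lipschitz on $I$ for all $s\in I$, with a computable $M$ of polynomial bit length.

Let $y=(s,(x_j)_{j\in K})$ range over the full-dimensional polytope
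$$Y=\{y:x_j\ge\tau\text{ for }j\in K,\ \ x(K)+|G|\tau\le s\le1-\tau\}.$$
Let $V(y)$ be the largest profit over $X_\tau$ with $y$ fixed. It is the value of a concave Lipschitz program in $(x_j)_{j\in G}\in I^G$, with the single constraint $x(G)=s-x(K)$. Such a program has no duality gap. With $R_j^*(c)=\max_{t\in I}(R_j(t)-ct)$, its dual function is
$$L(y,\mu)=\sum_{j\in K}f_j(x_j,s)+\mu\,(s-x(K))+\sum_{j\in G}\frac{R_j^*\big(Q(s)+\alpha_j(w_j+\mu)\big)}{\alpha_j}.$$
For $\mu\ge M$, all the inner maxima are attained at $\tau$, so $L$ is nondecreasing in $\mu$. For $\mu\le-M$, they are attained at $1-\tau$, so $L$ is nonincreasing. Therefore
$$\max_{X_\tau}\Pi=\max_{y\in Y}V(y),\qquad V(y)=\min_{|\mu|\le M}L(y,\mu). \tag{7}$$

*Step 3: approximation.* Let $\eta=\min\{\tau,\zeta\underline\alpha/(64N)\}$. By Assumption (\*), replace $q_j$ and $Q$ by piecewise polynomials $\tilde q_j$ and $\tilde Q$ with error at most $\eta$ on $I$. For $j\in G$, apply Lemma 2 to $t\tilde q_j(t)$, with $C$ bounding all the arguments $\tilde Q(s)+\alpha_j(w_j+\mu)$. The result is within $3\eta$ of $R_j^*$.

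Since $R_j^*$ is 1-Lipschitz, these substitutions change each of the $N$ product terms of $L$ by at most $4\eta/\underline\alpha$. They give a continuous piecewise polynomial $\tilde L$ with $|\tilde L-L|\le\zeta/16$ on $Y\times[-M,M]$.

*Step 4: the max-min problem.* The piece of $\tilde L$ that applies at $(y,\mu)$ is determined by the signs of polynomially many polynomials in at most $k+2$ variables. By Fact 1, the realizable sign vectors can be listed in polynomial time. For rational $\theta$, the condition
$$y\in\operatorname{int}Y\quad\text{and}\quad\tilde L(y,\mu)>\theta\ \text{ for all }|\mu|\le M$$
is thus a formula of polynomial size in a fixed number of variables. Its solution set is open. So Fact 1 either finds a rational solution or shows that none exists.

Bisection on $\theta$ yields a rational $y$ that maximizes $\min_\mu\tilde L(y,\mu)$ within $\zeta/8$. By (7), $V(y)\ge\max_{X_\tau}\Pi-\zeta/4$.

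*Step 5: recovering the shares.* With $y$ fixed, the remaining shares range over a simplex. The objective is concave and Lipschitz, and Assumption (\*) lets us evaluate it to any precision. Fact 2 gives rational shares within $\zeta/4$ of $V(y)$. The total loss is at most $3\zeta/4$.

Finally, if $G=\emptyset$, then $N\le k$. In this case, apply Step 4 without $\mu$ to the piecewise polynomial approximation of $\Pi$ on $X_\tau$. ∎

### Theorem 2

**Proof.** A *plan* assigns a label $(z_S,r_S)$ to each nest so that
$$z_{S_1}+z_{S_2}\le z_S,\qquad r_{S_1}+r_{S_2}\ge r_S \tag{8}$$
at every nest $S$ with children $S_1,S_2$. A leaf is *active* if its label is not $(0,0)$. By induction on (5), $\Lambda_S(z,r)$ is the maximum, over plans on the subtree of $S$ with root label $(z,r)$, of
$$\min_{j\text{ active}}\Big\{-\sum_{T:\,j\in T\subseteq S}g_T(z_T)-\varphi_j(w_j+r_j/z_j)\Big\}.$$
Call a plan on the whole tree *valid* if this minimum is nonnegative. Step 3 finds a valid plan with the largest $r_{\mathcal N}$.

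*A valid plan earns its target.* Put $x_j=z_j$. By (8), $x(S)\le z_S\le1$ for all $S$. Validity and the monotonicity of $g_S$ give $p_j(x)\ge w_j+r_j/z_j$ at each active leaf. Hence $\Pi(x)\ge\sum_jr_j\ge r_{\mathcal N}$.

*A good valid plan exists.* Let $x\in X$ have coordinates in $\{0\}\cup[\delta,1]$, and let $\pi_j$ be the profit of product $j$ at $x$. If $\pi_j>0$, round $x_j$ down to $z\in\mathcal Z$. Proposition 1(iii) gives $\rho\ge\Pi(ze_j)\ge\pi_j/\gamma$. In particular, $\rho\le0$ implies $\Pi^*_\delta=0$.

Suppose that $\rho>0$. The output earns at least $\rho$, so we may assume $\Pi(x)>\rho$. Let $J=\{j:\pi_j\ge\varepsilon\rho/(2N)\}$. Then $\pi(J)\ge(1-\varepsilon/2)\Pi(x)$.

Let $d(S)\le h-1$ be the depth of $S$, with $d(\mathcal N)=0$. Label $S$ by $(0,0)$ if $S\cap J=\emptyset$. Otherwise:

- let $z_S$ be $\gamma^{-d(S)}x(S\cap J)$, rounded down to a power of $\gamma$;
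- let $r_S$ be $\gamma^{d(S)+1-2h}\pi(S\cap J)$, rounded down to $\rho$ times a power of $\gamma$.

We have $\gamma^{-2h}\ge e^{-\varepsilon/2}\ge1-\varepsilon/2\ge1/2$ and $\pi(J)\le2N\rho$. So these labels lie in $\mathcal Z\times\mathcal R$. They satisfy (8), because
$$z_{S_1}+z_{S_2}\le\gamma^{-d(S)-1}x(S\cap J)\le z_S,\qquad r_{S_1}+r_{S_2}\ge\gamma^{d(S)+1-2h}\pi(S\cap J)\ge r_S.$$
For $j\in J$, we have $z_j\ge\gamma^{-h}x_j$ and $r_j\le\gamma^{-h}\pi_j$. Hence $w_j+r_j/z_j\le p_j(x)$. Since $z_S\le x(S)$ for every $S$, equation (2) shows that the plan is valid. Its target satisfies
$$r_{\mathcal N}\ge\gamma^{-2h}\pi(J)\ge(1-\varepsilon/2)^2\,\Pi(x)\ge(1-\varepsilon)\Pi(x).$$

*Running time.* There are $2N-1$ nests, and
$$|\mathcal Z|=O(h\varepsilon^{-1}\log(2/\delta)),\qquad|\mathcal R|=O(h\varepsilon^{-1}\log(2N/\varepsilon)).$$
Each $g_S$ is evaluated only on $\mathcal Z$. To compute (5), assign each pair of child labels to the smallest admissible $z$ and the largest admissible $r$, using precomputed tables. Then take running maxima in $z$ and $r$. This costs $O(|\mathcal Z|^2|\mathcal R|^2)$ operations per nest. ∎

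### Corollary 1

**Proof.** A product lies in at most $N$ nests, so it earns at most $NB\sqrt{x_j}/\underline\alpha$. Removing the shares below $\delta$ does not lower the other margins. Hence $\Pi^*_\delta\ge\Pi^*-N^2B\sqrt\delta/\underline\alpha$, and Theorem 2 applies. For MDM, the tail bound follows from (6), with $B$ doubled if $N=1$.

For histograms, $\Pi(te_j)$ is piecewise quadratic in $t$. So $\Pi_0=\max_{j,t}\Pi(te_j)$ is rational and computable in polynomial time. Proposition 1(iii) gives $\Pi_0\le\Pi^*\le N\Pi_0$. If $\Pi_0=0$, return $0$. Otherwise $\zeta=\varepsilon\Pi_0$ gives a $1-2\varepsilon$ fraction of $\Pi^*$, and all numbers in the procedure have bit length polynomial in the input length and $1/\varepsilon$. ∎

### Theorem 3

**Proof.** Put $D_j=1-F_j$. Sums below are over the offered products, and we may assume that at least one is offered. The function
$$E_p(\lambda)=\sum_jD_j(\alpha_jp_j+\lambda)-F_0(\lambda)$$
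is continuous and nonincreasing. It is positive for very negative $\lambda$ and negative for large $\lambda$, so it has a zero.

At a zero $\lambda$, the share $x_j=D_j(\alpha_jp_j+\lambda)$ maximizes $\int_0^tq_j-(\alpha_jp_j+\lambda)t$ over $t\in[0,1]$. The total $x(\mathcal N)=F_0(\lambda)$ maximizes $\lambda s-\int_0^sQ$ over $s\in[0,1]$. Adding these statements shows that $x$ solves (1), and it is the unique solution by Proposition 1. This is the usual characterization of MDM demand [13, 14].

If $E_p(\lambda)\le0$, then $E_p$ has a zero at or below $\lambda$. Since margins are nonnegative, the true profit at $p$ is then at least
$$\Phi(p,\lambda)=\sum_j(p_j-w_j)D_j(\alpha_jp_j+\lambda).$$

*Discretization.* Let $\gamma=1+\varepsilon/4$ and $\theta=\varepsilon\Pi_0/(4N)$. Let $\mathcal Z$ be the set of powers of $\gamma$ in $[\theta/(2H),1)$. Let $A_j$ consist of the left endpoints of the options of $j$, together with the numbers $w_j+\theta\gamma^i\le w_j+H$ for $i\ge0$. The candidate values of $\lambda$ are
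$$q_j(\xi)-\alpha_ja\qquad(j\in\mathcal N,\ \xi\in\mathcal Z,\ a\in A_j).$$
For a candidate $\lambda$ and an option $[l,u]$ of product $j$, the candidate prices are $u$ and those numbers $(q_j(\xi)-\lambda)/\alpha_j$, $\xi\in\mathcal Z$, that lie in $[l,u]$.

Take admissible prices $p^*$, with options $[l_j,u_j]$, shares $x^*$, a zero $\lambda^*$ of $E_{p^*}$, and profit greater than $N\theta$. Let $J\neq\emptyset$ be the set of products earning at least $\theta$. For $j\in J$, we have $x_j^*\ge\theta/H$ and $p_j^*-w_j\ge\theta$.

Choose $\xi_j\in\mathcal Z$ with $x_j^*/\gamma\le\xi_j<x_j^*$. Let $a_j$ be the largest element of $A_j$ not exceeding $p_j^*$. Then
$$a_j\ge l_j,\qquad a_j-w_j\ge(p_j^*-w_j)/\gamma,\qquad q_j(\xi_j)>\alpha_jp_j^*+\lambda^*,$$
where the last inequality uses $D_j(q_j(\xi_j))=\xi_j$. Define
$$\lambda'=\min_{j\in J}\{q_j(\xi_j)-\alpha_ja_j\}\ge\lambda^*,\qquad p_j'=\min\Big\{u_j,\frac{q_j(\xi_j)-\lambda'}{\alpha_j}\Big\}\ge a_j\quad(j\in J).$$
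Put $p_j'=u_j$ for the other offered products. These are candidate prices, and they use the same options as $p^*$.

Every offered product satisfies $\alpha_jp_j'+\lambda'\ge\alpha_jp_j^*+\lambda^*$. Hence $E_{p'}(\lambda')\le E_{p^*}(\lambda^*)=0$. For $j\in J$, we also have $D_j(\alpha_jp_j'+\lambda')\ge\xi_j$. So $\Phi(p',\lambda')$ is at least $\gamma^{-2}$ times the profit of $J$ under $p^*$. Taking the supremum over $p^*$, some candidate pair with $E_p(\lambda)\le0$ attains at least $(1-\varepsilon/4)^3$ times the optimum.

*Selection.* For each candidate $\lambda$, we must choose one item per product, where an item is an option with a candidate price, or withdrawal. The items must be compatible. Their weights $D_j(\alpha_jp_j+\lambda)$ must total at most $F_0(\lambda)$, and their values are the terms of $\Phi$.

Try every possibility for the largest chosen value $v>0$. Discard items of larger value, and round the others down to multiples of $\varepsilon v/(4N)$. The rounded total takes $O(N^2/\varepsilon)$ values. Process the forest from the leaves, merging one subtree at a time. For each root item and rounded total, keep the least total weight. This takes polynomially many operations, keeps the weights exact, and loses at most $\varepsilon v/4$.

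The best selection over all candidates therefore earns at least $(1-\varepsilon/4)^4\ge1-\varepsilon$ times the optimum. ∎

### Theorem 4

**Proof of (i).** We reduce from Partition. Given positive integers $n_1,\dots,n_N$ with sum $n$, put $a_j=n_j/(3n)$ and
$$q_j(t)=\max\{3-t/a_j,\ 2-t/(4a_j)\},\qquad Q(s)=s.$$
Each $q_j$ describes a histogram with two adjacent bins, so Assumption (\*) holds. Completing squares gives
$$\Pi(x)=\frac7{12}-\Big(x(\mathcal N)-\frac12\Big)^2-\sum_j\min\Big\{\frac{(x_j-a_j)^2}{a_j},\frac{(x_j-2a_j)^2}{4a_j}\Big\}.$$
If a subset of the integers sums to $n/2$, take $x_j=2a_j$ on it and $x_j=a_j$ elsewhere. This earns $7/12$.

Otherwise, fix any $x$ and let $y_j\in\{a_j,2a_j\}$ correspond to the smaller term in the $j$th minimum. Then $|\sum_jy_j-1/2|\ge1/(6n)$. By the Cauchy–Schwarz inequality,
$$\frac1{36n^2}\le\Big(\big|x(\mathcal N)-\tfrac12\big|+\sum_j|x_j-y_j|\Big)^2\le\Big(1+4\sum_ja_j\Big)\Big(\frac7{12}-\Pi(x)\Big).$$
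Thus $\Pi^*\le7/12-1/(84n^2)$. Accuracy $\zeta=1/(100n^2)$ decides the instance, and $\log(1/\zeta)$ is polynomial in its size.

**Proof of (ii).** Take $q_1(t)=5/4-t/4$, $q_2(t)=5/8-t/4$ and $Q(s)=s$. Then $\Pi(x)=\frac54z(1-z)$, where $z=x_1+2x_2$. The maximum $5/16$ is attained with every total share $s\in[1/4,1/2]$.

Divide this range into $n=\lfloor(200\varepsilon)^{-1/2}\rfloor$ open intervals of length $\ell=1/(4n)$. For one such interval $I=(s_0,s_0+\ell)$, let $\beta$ vanish outside $I$, and on $I$ put
$$\beta(s)=\ell^2u^2(1-u)^2,\qquad u=(s-s_0)/\ell.$$
Let $Q_I=Q-\beta$. The function $\beta$ is continuously differentiable, with $|\beta'|\le1/4$, and $|\beta''|\le2$ on $I$. Hence $Q_I$ is increasing, and on $I$,
$$(sQ_I)''=2-2\beta'-s\beta''\ge1/2.$$
So C1 and C2 hold with $Q_I$ in place of $Q$.

The perturbation adds $(x_1+4x_2)\beta(s)$ to the profit. At the midpoint of $I$, with $z=1/2$, the profit is at least
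$$\frac5{16}+\frac{\ell^2}{32}=\frac5{16}\Big(1+\frac1{160n^2}\Big).$$
Any solution with $s\notin I$ earns at most $5/16$, and so is not $(1-\varepsilon)$-optimal.

Now answer all evaluations according to $Q$. After fewer than $n-1$ evaluations, two intervals remain untouched, and the answers are consistent with either perturbation. The output fails for at least one of them.

**Proof of (iii).** Take $\alpha_1=1$, $q_1=0$ and $Q(s)=-1/\max\{s,\delta\}$. Then $\Pi=1$ on $[\delta,1]$, and $\Pi\le1$ everywhere. Put $\kappa=1/(1-2\varepsilon)$. There are $n=\lfloor\log_\kappa(1/\delta)\rfloor\ge2$ disjoint intervals $(a,\kappa a]$ in $[\delta,1]$.

Replacing $Q$ by $-1/a$ on one of them gives a valid quantile function and raises $\Pi^*_\delta$ to $\kappa$. Since $(1-\varepsilon)\kappa>1$, the output must lie in that interval. As in (ii), at least $n-1=\Omega(\varepsilon^{-1}\log(1/\delta))$ evaluations are needed.

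**Proof of (iv).** Maximum independent set in cubic graphs is NP-hard to approximate within some constant factor [1]. Given such a graph on $N$ vertices, create a product for each vertex and a nest for each edge. Let $R$ be the piecewise linear function through $(0,0),(1,3),(3/2,3),(2,4)$ that is constant thereafter. Put $g_{\mathcal N}=0$ and
$$g_{\{j\}}(t)=-\frac{R(2Nt)}{2Nt},\qquad g_{\{i,j\}}(t)=\frac{2(2Nt-3)^+}{2Nt}.$$
These functions are bounded, continuous and nondecreasing. With $y=2Nx$,
$$2N\,\Pi(x)=\sum_jR(y_j)-2\sum_{\text{edges }ij}(y_i+y_j-3)^+.$$
Let $b_j=(R(y_j)-3)^+=\min\{1,2(y_j-3/2)^+\}$. If an edge $ij$ has $b_i,b_j>0$, its penalty is at least $b_i+b_j$. Let $U$ be the set of vertices $j$ with $b_j>0$ that have no neighbor $i$ with $b_i>0$. Then $U$ is independent and $2N\Pi(x)\le3N+|U|$.

Conversely, put $y_j=2$ on a maximum independent set, of size $m$, and $y_j=1$ elsewhere. This is feasible and gives $2N\Pi=3N+m$. Since $m\ge N/4$, a $(1-\varepsilon)$-optimal $x$ yields $|U|\ge(1-13\varepsilon)m$. ∎

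## Appendix B

### Standard Marginal Distributions

**Proof of Proposition 2.** In each case a second-moment bound is read off from the data. For the quantile functions, apply Lemma 1 with $a=0$, $b=1$ and $\eta=2^{-n}$. The relevant disc is $|t-1/2|\le1/2-\eta/4$, and it is invariant under $t\mapsto1-t$. Changes of location and scale cost only polynomially many additional bits of precision.

The standard exponential, logistic and extreme value quantile functions are
$$-\ln(1-t),\qquad\ln t-\ln(1-t),\qquad-\ln(-\ln t).$$
The Laplace quantile function is $\ln(2t)$ for $t\le1/2$ and $-\ln(2-2t)$ for $t\ge1/2$. On the disc, the real parts of $t$, $1-t$ and $-\ln t$ are at least $\eta/4$. So each formula is holomorphic with modulus $O(n)$, and each can be evaluated in polynomial time. For the Laplace distribution we cut the intervals at $1/2$.

The normal quantile function is $\sqrt2\,y(2t-1)$, where $y=\operatorname{erf}^{-1}$. The equation $y'=\frac{\sqrt\pi}2e^{y^2}$, with $y(0)=0$, shows that the Taylor coefficients of $y$ are nonnegative. Since $y$ is real analytic on $(-1,1)$, Pringsheim's theorem shows that the series converges for $|z|<1$. Moreover $|y(z)|\le y(|z|)$, which is $O(\sqrt n)$ on the disc. The quantile can be evaluated by bisection, because the normal density is at least $2^{-O(n)}$ on the relevant range.

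A histogram with adjacent bins of positive mass already has a continuous piecewise linear quantile function. In the last case of the proposition, the quantile function is bounded and has pieces $c_1+c_2/t$. These are holomorphic on the disc, and we cut the intervals at the breakpoints. ∎

### Pricing with the Multi-Level Nested Logit Model

Let $N\ge2$, and let $S^+$ denote the parent of a nest $S$. Give each nonsingleton nest a scale $\sigma_S>0$, with $\sigma_S\le\sigma_{S^+}$ and $\sigma_{\mathcal N}=1$. The inclusive values are
$$V_{\{j\}}=v_j-\alpha_jp_j,\qquad V_S=\sigma_S\ln\sum_{T:\,T^+=S}e^{V_T/\sigma_S}.$$
The shares satisfy
$$\sigma_{S^+}\ln\frac{x(S)}{x(S^+)}=V_S-V_{S^+},\qquad\ln\frac{x(\mathcal N)}{1-x(\mathcal N)}=V_{\mathcal N}.$$
Summing along the path from a product to the root gives (2), with
$$g_{\{j\}}(t)=\sigma_{\{j\}^+}\ln t-v_j,\qquad g_S(t)=(\sigma_{S^+}-\sigma_S)\ln t,\qquad g_{\mathcal N}(t)=-\ln(1-t),$$
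where the middle formula applies to the intermediate nests. These functions are nondecreasing and at least $-(1+\max_j|v_j|)/\sqrt t$. Corollary 1 therefore applies at every depth and for all positive sensitivities.
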